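# The sharp exponent of polynomial-time outlier correction on rich regression data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum correntropy estimator is known to withstand a constant fraction of outliers when the regressors are rich. We determine how much of this robustness is available in polynomial time for worst-case regressors. Consider n parameters, no dense noise, a fixed richness, a richness-based condition number at most n^σ, and an outlier fraction at most n^{−β}. Standard methods recover the parameters when β > min(σ,1). We prove that no polynomial-time method does so when β < min(σ,1), unless NP = RP. In particular, it is hard to correct n^ε outliers among O(n) measurements, on data for which correntropy maximization tolerates 49% of outliers. Under the same hypothesis, neither a maximizer of the correntropy nor the richness measure can be approximated. The core of the proof is a deterministic reduction showing that the minimum number of nonzero entries in a solution of a real linear system with m unknowns is NP-hard to approximate within m^{1−ε}.

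## 1 Introduction

A robust estimator is useful only if it can be evaluated. For the maximum correntropy estimator (MCE) [19], Bako [5] introduced a richness measure $\rho_\alpha(X)$ of the regressor matrix. He proved that, without dense noise, the error stays bounded for any outlier fraction below $\rho_\alpha(X)/2$. The maximization is nonconvex and is carried out in [5] by heuristics. The richness measure is also replaced there by estimates. This leaves open whether the guarantee can be obtained by any efficient procedure.

**Contribution.** We answer three questions, for worst-case regressors and assuming NP ≠ RP.

- *How many outliers can be corrected in polynomial time on rich data?* Let $\kappa$ be the condition number defined in (3) below. When $\kappa$ is a power of $n$, the correctable fraction is $1/\min(\kappa,n)$, up to factors $n^{\epsilon}$ (Theorem 2). The better of least absolute deviation (LAD) and random sampling therefore has the optimal exponent.
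- *Can the correntropy be maximized approximately?* No. On rich data with maximum at least $1-n^{-1+\epsilon}$, it is hard to reach any fixed positive value (Corollary 4).
- *Can richness be estimated?* No. It is hard to distinguish $\rho_{1/n}(X)\ge 0.99$ from $\rho_\alpha(X)\le n^{-1+\epsilon}$ for all $\alpha>0$ (Corollary 5).

Minimizing the number of violated real linear equations, or of nonzero unknowns, is known to be hard within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms [3,4]. Related results cover a small constant fraction of violated equations [13], sparse vectors in real subspaces [9] and robust subspace recovery [15]. Kudria and Luo [18] recently proved hardness at every constant fraction of the unique decoding radius, for lattices and finite-field codes. Adil et al. [1] gave low-degree evidence for a barrier at the inverse condition number of the covariance, for corrupted Gaussian regressors and subquadratic sample sizes. Our lower bound has a polynomial gap with the optimal exponent. It applies to all polynomial-time algorithms, on data whose solution is unique and stably identifiable.

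Several ideas in the proof are borrowed. Signed assignments and their recursive encoding come from Dinur, Kindler, Raz and Safra [11], who obtained the factor $n^{c/\log\log n}$ for lattices. Comparing planes in three directions goes back to [6,20]. We use the lossless expanders of Kalev and Ta-Shma [16], which follow [14], together with the $\ell_1$ isometry and pruning arguments of [7,8]. The new ingredients are a gluing lemma for signed measures (Lemma 10) and two encodings to which it applies (Lemma 13). They give soundness against supports that are much larger than the number of encoding tables and nearly as large as a table.

**Outline.** Section 2 states the problem. Section 3 gives the results and derives them from one theorem on sparse linear systems, which is proved in Section 4. Section 5 concludes.

**Notations.** $\|z\|_0$ is the number of nonzero entries of $z$, and $z$ is $K$-sparse if $\|z\|_0\le K$. A *measure* on a finite set $\Omega$ is a vector $\mu\in\mathbb R^\Omega$, with arbitrary signs. Its $\ell_1$ norm is $\|\mu\|$ and its entrywise absolute value is $|\mu|$. Its image under a map $f$ is $f_*\mu(\omega)=\sum_{f(\omega')=\omega}\mu(\omega')$. Taking images increases neither norm nor sparsity. The unit mass at $0$ is $\mathbf 1_0$. Expectations over finite families are uniform. Randomized algorithms must succeed with probability at least $2/3$.

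## 2 Robust regression problem

### 2.1 The data-generating system

We observe

$$y_t=x_t^\top\theta^o+v_t,\qquad t=1,\dots,N,\tag{1}$$

with nonzero regressors $x_t\in\mathbb R^n$. The data are integers, and running time is measured in their bit length. There is no dense noise. The indices with $v_t\ne0$ are the outliers, and $\delta$ denotes their fraction.

**Problem.** Recover $\theta^o$ in polynomial time.

A lower bound for this problem also applies to any estimator for noisy data whose error bound vanishes with the dense noise.

### 2.2 Maximum correntropy estimation

Let $\ell(a)=|a|$ (Laplacian kernel) or $\ell(a)=a^2$ (Gaussian kernel), and let $\gamma>0$. The MCE maximizes

$$\widehat V(\theta)=\frac1N\sum_{t=1}^N\exp\big(-\gamma\ell(y_t-x_t^\top\theta)\big).$$

## 3 Robustness in polynomial time

### 3.1 Data informativity

Let $X$ have columns $x_t$, and let $\tilde X$ have columns $\tilde x_t=x_t/\|x_t\|_2$. The richness of $X$ at level $\alpha>0$ is [5]

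$$\rho_\alpha(X)=\min_{\|\eta\|_2=1}\frac1N\big|\{t:|\tilde x_t^\top\eta|\ge\alpha\}\big|.\tag{2}$$

For the model (1), the main theorem of [5] gives the following. If $\delta<\rho/2$, where $\rho=\rho_\alpha(X)$, then every maximizer $\theta^\star$ satisfies

$$\ell\Big(\alpha\,\|\theta^\star-\theta^o\|_2\min_t\|x_t\|_2\Big)\le\frac2\gamma\ln\frac{\rho-\delta}{\rho-2\delta}.$$

The level $\alpha$ thus affects the error but not the admissible $\delta$. For efficient estimators it does matter, through the condition number

$$\kappa_\alpha(X)=\frac{\lambda_{\max}(\tilde X\tilde X^\top)}{N\alpha^2}.\tag{3}$$

We first show how to obtain rich data from a sparse linear system.

**Proposition 1.** *Fix $\rho\in(0,1)$; implied constants depend only on $\rho$. Let $m$ be large, $n\ge m$, and $P\le\sqrt m$ a positive integer. Let $F\in\{0,\pm1\}^{q\times m}$ have at most $P$ nonzero entries in each row and column, with $q\le mP$, and let $b\in\mathbb Z^q$. In randomized polynomial time one can generate $N=\Theta(n)$ integer pairs $(x_t,y_t)$, with $\|x_t\|_2\ge\sqrt n$, such that each of the following holds with probability at least $0.95$.*

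*(i) For a given $P$-sparse solution $z$ of $Fz=b$, equation (1) holds with $\theta^o=(z,0)$ and $\delta=O(P^2/m)$.*

*(ii) If*

$$\|z\|_1\le P\|Fz\|_1\quad\text{whenever }\|z\|_0\le m/P,\tag{4}$$

*then $\rho_\alpha(X)\ge\rho$ and $\kappa_\alpha(X)=O(mP^8\ln n)$, for a computable $\alpha=\Theta(P^{-3}(mn)^{-1/2})$.*

**Proof.** Put $H=\operatorname{diag}(F,I_{n-m})$ and let $J$ be a large odd constant. A *weight* is a sum of $J$ independent random signs. Let $g$ be a vector of independent weights. Let $\xi\in\mathbb Z^n$ have independent weights on a uniformly random $JP$-subset $T$ of $\{1,\dots,m\}$, and zeros elsewhere. Replace $\xi$ by $-\xi$ if $\xi^\top H^\top g<0$. By symmetry, this flip at most doubles the expectation of any nonnegative function. Draw independent copies of

$$x=\lceil\sqrt m\rceil\,\xi+H^\top g,\qquad y=g^\top(b,0).$$

Weights are odd, so the flip ensures $\|x\|_2^2\ge m+(n-m)=n$. Also $\|x\|_2=O(P\sqrt n)$. Since $H$ has operator norm at most $P$, we have $\mathbb E\,xx^\top\preceq O(P^2)I$.

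The residual at $(z,0)$ vanishes unless $T$ meets the support of $z$. That event has probability at most $JP^2/m$, and Markov's inequality gives (i).

For (ii), fix a unit vector $\eta=(\eta',\eta'')\in\mathbb R^m\times\mathbb R^{n-m}$ and put $a_0=1/(16P^2\sqrt m)$. Before the flip, and given $T$, the variable $x^\top\eta$ is a combination of independent weights with coefficient vector $w=(\lceil\sqrt m\rceil\eta_T,H\eta)$. We claim that $\|w\|_2\ge a_0$ with probability at least $1-e^{-J}$.

We may assume $\|H\eta\|_2<a_0$. Then $\|\eta'\|_1\ge1/2$ and $\|F\eta'\|_1\le1/(16P)$. Let $S$ index the entries of $\eta'$ of magnitude at least $a_0/\sqrt m$. The other entries have total magnitude at most $1/(16P^2)$. If $|S|\le m/P$, then (4) gives

$$\|\eta'_S\|_1\le P\Big(\frac1{16P}+\frac{P}{16P^2}\Big)=\frac18,$$

which contradicts $\|\eta'\|_1\ge1/2$. So $|S|>m/P$, and $T$ meets $S$ with probability at least $1-e^{-J}$. This proves the claim.

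For $w\neq0$, the Berry–Esseen theorem gives $\Pr(|x^\top\eta|\le\|w\|_2\mid T)\le3/\sqrt J$. For large $J$ we therefore have, after the flip,

$$\Pr(|x^\top\eta|<a_0)\le(1-\rho)/2 .$$

Slabs have VC dimension $O(n)$. Their empirical frequencies thus deviate uniformly from their probabilities by $O(\sqrt{n/N})$ in expectation [23]. Take $N$ to be a large multiple of $n$, and take $\alpha$ to be $a_0$ divided by the upper bound on $\|x\|_2$. Then $\rho_\alpha(X)\ge\rho$ with probability at least $0.99$.

Finally, the matrix Chernoff bound [21] gives

$$\mathbb E\,\lambda_{\max}(\tilde X\tilde X^\top)\le2N\lambda_{\max}(\mathbb E\,\tilde x\tilde x^\top)+\ln n=O(P^2+\ln n).$$

Markov's inequality and (3) complete the proof. ∎

### 3.2 Main results

**Theorem 2.** *Fix $\rho\in(0,1)$ and $\sigma,\beta>0$. Consider data (1), with $n$ large, given together with a level $\alpha$ such that*

$$\rho_\alpha(X)\ge\rho,\qquad\kappa_\alpha(X)\le n^\sigma,\qquad\delta\le n^{-\beta}.$$

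*(a) If $\beta>\min(\sigma,1)$, then $\theta^o$ can be recovered exactly in randomized polynomial time.*

*(b) If $\beta<\min(\sigma,1)$, then, unless NP = RP, no randomized polynomial-time algorithm finds $\hat\theta$ with $\|\hat\theta-\theta^o\|_2<1/2$ on all such data. This holds even when $N=O(n)$, $\theta^o\in\{0,1\}^n$, $\alpha\ge1/n$ and $\|x_t\|_2\ge\sqrt n$.*

Part (a) follows from standard arguments [10,12,17]. Part (b) rests on the next theorem.

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ there is a deterministic polynomial-time map from 3-CNF formulas $\varphi$ to pairs $F\in\{0,\pm1\}^{q\times m}$, $b\in\{0,1\}^q$ with the following properties. We have $q\le m^{1+\epsilon}$, and each row and column of $[F\ \ b]$ has at most $m^\epsilon$ nonzero entries. The number $m$ can be made larger than any prescribed constant.*

*(i) If $\varphi$ is satisfiable, then $Fz=b$ has an $m^\epsilon$-sparse solution in $\{0,1\}^m$.*

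*(ii) If $\varphi$ has at most one satisfying assignment, then $\|z\|_1\le m^\epsilon\|Fz\|_1$ for every $m^{1-\epsilon}$-sparse $z\in\mathbb R^m$.*

*(iii) If $\varphi$ is unsatisfiable, then $\|z\|_1+|c|\le m^\epsilon\|Fz-cb\|_1$ for every such $z$ and every $c\in\mathbb R$.*

**Proof of Theorem 2.** (a) For every unit vector $\eta$,

$$\sum_t|\tilde x_t^\top\eta|\ge N\rho\alpha,\qquad\sum_{t:\,v_t\ne0}|\tilde x_t^\top\eta|\le N\alpha\sqrt{\delta\kappa_\alpha(X)}.$$

Apply LAD with rational weights between $1/\|x_t\|_2$ and $2/\|x_t\|_2$. If $\delta\kappa_\alpha(X)<\rho^2/16$, the outliers carry less than half of the weighted sum of the $|x_t^\top\eta|$. Then $\theta^o$ is the unique solution of this linear program. This covers $\beta>\sigma$.

If $\beta>1$, draw $\lceil8n/\rho\rceil$ equations at random and solve them. They contain an outlier with probability $o(1)$. Until full rank is reached, each draw increases the rank with probability at least $\rho$. By Markov's inequality, full rank is reached with probability at least $7/8$.

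(b) Choose a rational $\tau$ with $\beta<\tau<\min(\sigma,1)$, and then a small $\epsilon$. Given $\varphi$, apply Theorem 3 and then Proposition 1, with $P=2\lceil m^\epsilon\rceil$ and $n=\lceil m^{1/\tau}\rceil$. Suppose $\varphi$ has exactly one satisfying assignment. With probability at least $0.9$, we have $\rho_\alpha(X)\ge\rho$ and

$$\delta\le n^{-\tau+O(\epsilon)},\qquad\kappa_\alpha(X)\le n^{\tau+O(\epsilon)},\qquad\alpha\ge n^{-(1+\tau)/2-O(\epsilon)}.$$

So all the promises hold.

Run the supposed algorithm and round the first $m$ coordinates of its output. Accept if they form an $m^\epsilon$-sparse solution of $Fz=b$. A uniquely satisfiable formula is accepted with probability at least $0.6$. By Theorem 3(iii), an unsatisfiable formula is never accepted. The Valiant–Vazirani theorem [22] states that such a polynomial-time procedure implies NP = RP. ∎

Take $\rho=0.99$, $\sigma=1$ and $\beta$ close to $1$. The hard instances then have at most $n^\epsilon$ outliers, for any prescribed $\epsilon>0$. On the same regressors, the guarantee of [5] covers $0.49N$ outliers.

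### 3.3 Laplacian and Gaussian kernels

**Corollary 4.** *Fix either kernel, $\gamma>0$ and $\beta,c\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm finds $\theta$ with $\widehat V(\theta)\ge c$ on all data with $n$ large, $\rho_{1/n}(X)\ge1-c/2$ and $\delta\le n^{-\beta}$. On these data $\widehat V(\theta^o)\ge1-n^{-\beta}$.*

**Proof.** Take the instances of Theorem 2(b) with $\sigma=1$ and $\rho=1-c/2$, and multiply all data by $n$. If $\|\theta-\theta^o\|_2\ge1/2$, at least $(\rho-\delta)N$ residuals have magnitude at least $\sqrt n/2$. Hence $\widehat V(\theta)\le c/2+o(1)$. ∎

### 3.4 Evaluating richness and counting outliers

**Corollary 5.** *Fix $\rho,\beta\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm distinguishes matrices with $\rho_{1/n}(X)\ge\rho$ from matrices with $\rho_\alpha(X)\le n^{-\beta}$ for all $\alpha>0$, for large $n$.*

**Proof.** Apply Proposition 1 to $[F\ \ {-b}]$ with zero right-hand side, choosing parameters as above with $\sigma=1$. If $\varphi$ is unsatisfiable, Theorem 3(iii) gives (4), and the data are rich. If $\varphi$ is satisfiable, the nonzero vector $(z,1,0)$ is orthogonal to all but $n^{-\beta}N$ regressors. Each statement holds with probability at least $0.95$. A distinguisher would give NP ⊆ BPP, which implies NP = RP. ∎

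**Corollary 6.** *For every $\epsilon>0$, unless P = NP, no polynomial-time algorithm approximates $\min\{\|z\|_0:z\in\mathbb R^m,\ Fz=b\}$ within $m^{1-\epsilon}$, or $\min_\theta\|y-X^\top\theta\|_0$ within $N^{1-\epsilon}$, for general rational inputs.*

**Proof.** The first assertion follows from Theorem 3(i) and (iii), with a smaller $\epsilon$. For the second, use Gaussian elimination to write the solution set of $Fz=b$, when nonempty, as $\{y-X^\top\theta\}$, with $N=m$. ∎

**Remark 7.** For the lattice $\{(z,mFz):z\in\mathbb Z^m\}$ and the target $(0,mb)$, Theorem 3 gives NP-hardness of the Euclidean closest vector problem within $m^{1/2-\epsilon}$. This is just below the factor $O(\sqrt m)$ at which the problem lies in NP ∩ coNP [2]. We recall a 2026 announcement by OpenAI of hardness with a small polynomial factor for lattices and binary codes. We have not consulted it, and we claim no priority for the lattice statement.

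## 4 Construction of the hard systems

We start with one exponentially large table, which holds a measure on the assignments of $\varphi$. We repeatedly replace each table by several hashed copies with shorter labels, constrained to agree with one another. The main point is that sparse measures on the copies must come from a sparse measure on the original table.

### 4.1 Lossless families

A finite family of maps $(\pi_s)$ on $\Omega$ is *$(K,\zeta)$-lossless* if

$$\mathbb E_s|\pi_s(T)|\ge(1-\zeta)|T|\qquad\text{whenever }T\subseteq\Omega,\ |T|\le K .$$

The property is preserved when fibres are subdivided. It also passes from $\pi_s$ to $\mathrm{id}\times\pi_s$, by applying it to each slice.

Given a measure $\mu$, fix an ordering of $\Omega$ along which $|\mu|$ is nonincreasing. The first point of a fibre is its *leader*.

**Lemma 8.** *Let $(\pi_s)$ be $(6K,\zeta)$-lossless, with $K$ a positive integer and $\zeta\le1/20$. Let $\mu$ be $6K$-sparse.*

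*(i) The mean $|\mu|$-mass of the non-leaders is at most $\zeta\|\mu\|$.*

*(ii) $\mathbb E_s\big\|\pi_{s*}|\mu|-|\pi_{s*}\mu|\big\|\le2\zeta\|\mu\|$. In particular, $\|\mu\|\le2\,\mathbb E_s\|\pi_{s*}\mu\|$.*

*(iii) Let $\xi$ be $5K$-sparse, and let $\xi'$ retain its $2K$ entries of largest magnitude. For any $K$-sparse measures $\mu_s$,*

$$\|\xi-\xi'\|\le6\,\mathbb E_s\|\pi_{s*}\xi-\mu_s\|.$$

**Proof.** (i) For $u>0$, the initial segment $T=\{|\mu|>u\}$ contains $|T|-|\pi_s(T)|$ non-leaders. Average over $s$ and integrate over $u$.

(ii) In each fibre, the cancellation is at most twice the mass of the non-leaders.

(iii) We may assume $\xi\neq\xi'$. Let $w$ be the smallest retained magnitude, so that $\|\xi-\xi'\|\le3Kw$. On average, at most $2\zeta\cdot5K\le K/2$ support points share a fibre with another support point. So on average at least $2K-K/2-K$ retained points are alone in their fibres and are mapped outside the support of $\mu_s$. Hence $\mathbb E_s\|\pi_{s*}\xi-\mu_s\|\ge Kw/2$. ∎

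Let $\mathbb F=\mathbb F_p$, with $p$ prime. The next lemma is essentially due to Kalev and Ta-Shma [16]. We include the argument because we need vector coefficients and arbitrary evaluation sets.

**Lemma 9.** *Let $1\le r\le D\le p$, $2\le h\le p$ and $\emptyset\ne S\subseteq\mathbb F$. Consider polynomials in $Z$ of degree less than $D$, with coefficients in a finite-dimensional $\mathbb F$-vector space. The maps $f\mapsto f\bmod(Z-s)^r$, $s\in S$, are $(h^r/2,\ 2rhD/|S|)$-lossless.*

**Proof.** Identify the coefficient space with an extension field of $\mathbb F$. Let $T$ be a set of at most $h^r/2$ polynomials, and put $E=rhD$. For a polynomial $Q(Z,Y_0,\dots,Y_{r-1})$, write

$$Q[f]=Q(Z,f,f',\dots,f^{(r-1)}).$$

The polynomials $Q$ with $\deg_ZQ<E$ and all $\deg_{Y_j}Q<h$ form a space of dimension $Eh^r$. Each identity $Q[f]=0$ imposes fewer than $2E$ linear conditions. So some nonzero $Q_0$ in this space satisfies $Q_0[f]=0$ for all $f\in T$.

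As long as $Q_i$ involves some $Y_j$, let $Q_{i+1}$ be its partial derivative with respect to the one of highest index. This derivative is nonzero because $h\le p$. The sequence ends with a nonzero polynomial in $Z$ alone. For $f\in T$, let $i(f)\ge1$ be the least index with $Q_{i(f)}[f]\ne0$. Call $s$ *regular* for $f$ if $Q_{i(f)}[f](s)\ne0$. Fewer than $2E$ points are not regular for $f$.

It remains to show that distinct $f,g\in T$ cannot be congruent modulo $(Z-s)^r$ when $s$ is regular for both. Suppose they are. Then $Q_i[f](s)=Q_i[g](s)$ for all $i$, so $i(f)=i(g)=:i$. Let $Y_j$ be the highest variable in $Q_{i-1}$. Changing one argument at a time gives

$$0=Q_{i-1}[f]-Q_{i-1}[g]=\sum_{l\le j}c_l(Z)\,(f-g)^{(l)},$$

with polynomials $c_l$ and $c_j(s)=Q_i[f](s)\ne0$.

Let $e$ be the order of vanishing of $f-g$ at $s$. Since $r\le e<p$, the derivative $(f-g)^{(l)}$ has order exactly $e-l$. The sum therefore has order exactly $e-j$ and is nonzero, a contradiction. ∎

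### 4.2 Gluing sparse measures

Let $\Omega$ be a finite vector space, and let $\mathcal A,\mathcal B,\mathcal C$ be finite indexed families of subspaces. Write $[\mu]_W$ for the image of a measure in $\Omega/W$. We use two conditions, with positive integer parameters $K$ and $r\le|\mathcal A|$, and with $\zeta=1/(1500r)$.

- **G1.** Take any one of the families, and let $W$ be a sum of at most one member of each of the other two. As $U$ ranges over the chosen family, the maps $\Omega/W\to\Omega/(W+U)$ are $(6K,\zeta)$-lossless.
- **G2.** Let $A_1,\dots,A_r\in\mathcal A$ have distinct indices, and let $B\in\mathcal B$ and $C\in\mathcal C$. If cosets of $A_1,\dots,A_r$ each meet a given coset of $C$, then all $r+1$ cosets have a common point. Moreover, $(B+C)\cap\bigcap_i(B+A_i)=B$.

**Lemma 10.** *Assume G1 and G2. For each member $U$ of the three families, let $\mu_U$ be a $K$-sparse measure on $\Omega/U$. Suppose that*

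$$\big\|[\mu_U]_{U+U'}-[\mu_{U'}]_{U+U'}\big\|\le\Delta\tag{5}$$

*whenever $U$ and $U'$ belong to different families. Then some $2K$-sparse measure $\mu$ on $\Omega$ satisfies $\|\mu_U-[\mu]_U\|\le1400r\Delta$ for all $U$.*

**Proof.** We first prove an approximate statement. If the $\mu_U$ are $3K$-sparse, satisfy (5) and have norms at most $M$, then some $3K$-sparse $\nu$ satisfies

$$\max_U\|\mu_U-[\nu]_U\|\le100re,\qquad e:=\zeta M+\Delta.\tag{6}$$

*Step 1: transport.* Let $C\in\mathcal C$ be random, and let $U$ be an independent random member of $\mathcal A$, or of $\mathcal B$. For a coset $\omega$ of $C$, the cosets of $U$ that meet $\omega$ form one fibre of $\Omega/U\to\Omega/(U+C)$. Let $\psi_U(\omega)$ be the leader of that fibre for $\mu_U$.

The map $\psi_U$ is the quotient map to $\Omega/(U+C)$ followed by the injection that selects leaders. This injection sends $[\mu_U]_{U+C}$ to a measure whose distance from $\mu_U$ is at most twice the mass of the non-leaders. Hence

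$$\mathbb E\|\psi_{U*}\mu_C-\mu_U\|\le2e,\qquad\mathbb E\big\|\psi_{U*}|\mu_C|-|\mu_U|\big\|\le4e.\tag{7}$$

The first bound uses (5) and Lemma 8(i), averaging over $C$. The second follows from the first and Lemma 8(ii) for $\mu_C$, averaging over $U$.

*Step 2: compatibility.* For $A\in\mathcal A$ and $B\in\mathcal B$, consider the nonnegative $6K$-sparse measure

$$\lambda=[|\mu_A|]_{A+B}+[|\mu_B|]_{A+B}.$$

Let $Y$ be its set of non-leaders for the map to $\Omega/(A+B+C)$. Then $\mathbb E_C\lambda(Y)\le2\zeta M$.

Suppose the cosets $\psi_A(\omega)$ and $\psi_B(\omega)$ are disjoint. Their classes modulo $A+B$ are then different. Their classes modulo $A+B+C$ are equal, because both cosets meet $\omega$. So one of the two classes modulo $A+B$ lies in $Y$. By (7),

$$\mathbb E_{A,B,C}\,|\mu_C|\{\omega:\psi_A(\omega)\cap\psi_B(\omega)=\emptyset\}\le10e.\tag{8}$$

*Step 3: lifting.* Draw $A_1,\dots,A_r$ without replacement. By G2, we can choose

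$$\chi(\omega)\in\omega\cap\bigcap_i\psi_{A_i}(\omega).$$

Put $\nu=\chi_*\mu_C$, which is $3K$-sparse and does not depend on $B$. If $\psi_B(\omega)$ meets every $\psi_{A_i}(\omega)$, the identity in G2 gives $\psi_B(\omega)=\chi(\omega)+B$. By (7) and (8), some choice of $C,A_1,\dots,A_r$ therefore satisfies

$$\mathbb E_B\|\mu_B-[\nu]_B\|\le2e+20re\le22re.$$

For $U$ in $\mathcal A$ or $\mathcal C$, the measure $\mu_U-[\nu]_U$ is $6K$-sparse. Lemma 8(ii) for the family $\mathcal B$, together with (5), bounds its norm by $2(\Delta+22re)\le46re$. The same argument with the family $\mathcal A$ then bounds every $\|\mu_B-[\nu]_B\|$ by $94re$. This proves (6).

*Step 4: removing the term $\zeta M$.* Return to the $K$-sparse measures of the lemma, and put $R(\mu)=\max_U\|\mu_U-[\mu]_U\|$. Choose a $2K$-sparse $\mu$ minimizing $R$. The minimum exists, since it is a distance to a finite union of linear subspaces.

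The residuals $\mu_U-[\mu]_U$ are $3K$-sparse and satisfy (5). Applying (6) to them gives a $5K$-sparse $\xi=\mu+\nu$ with $R(\xi)\le100r(\zeta R(\mu)+\Delta)$. By Lemma 8(iii), its truncation $\xi'$ satisfies $R(\xi')\le7R(\xi)$. Minimality yields

$$R(\mu)\le R(\xi')\le\tfrac12R(\mu)+700r\Delta.\qquad∎$$

### 4.3 Networks

A *network* has finitely many nodes $v$, each with a finite vector space $\Omega_v$ of labels. Some nodes are *pinned*. A *link* $(v,f,w,g)$ consists of maps $f$ and $g$ from $\Omega_v$ and $\Omega_w$ to a common space. The *size* of the network is the number of nodes and links. A *solution* assigns labels $\omega_v$ so that $f(\omega_v)=g(\omega_w)$ on every link and $\omega_v=0$ at every pinned node.

A *state* $\boldsymbol\mu$ assigns a measure $\mu_v$ to each node. It is $K$-sparse if every $\mu_v$ is, and $\|\boldsymbol\mu\|=\max_v\|\mu_v\|$. For $c\in\mathbb R$, its *defect* $\partial_c\boldsymbol\mu$ is the largest of the numbers

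$$\|f_*\mu_v-g_*\mu_w\|\ \text{ over links},\qquad\|\mu_v-c\mathbf 1_0\|\ \text{ over pinned nodes}.$$

We call $\mathcal N'$ a *$(K,\Gamma)$-refinement* of $\mathcal N$ if two conditions hold.

- **R1.** If $\mathcal N$ has a solution, so does $\mathcal N'$.
- **R2.** For every $c$ and every $K$-sparse state $\boldsymbol\mu'$ of $\mathcal N'$, there is a $2K$-sparse state $\boldsymbol\mu$ of $\mathcal N$ with

$$\partial_c\boldsymbol\mu\le\Gamma\,\partial_c\boldsymbol\mu',\qquad\|\boldsymbol\mu'\|\le\|\boldsymbol\mu\|+\Gamma\,\partial_c\boldsymbol\mu'.$$

Fix a positive integer $k$. Our labels will be pairs $(a,u)\in\mathbb F^k\times\mathbb F^L$. We call $a$ the *accumulator* and the entries of $u$ the *registers*. A *gate* reads at most two registers, overwrites them with functions of the values read, and adds a function of those values to the accumulator. A gate is described by a table with at most $p^2$ entries, and its fibres have at most $p^2$ points.

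A network has *width* $L$ if its spaces have at most $L$ registers and each link map is computed by at most $6L^2$ gates on $\mathbb F^k\times\mathbb F^L$. Shorter inputs and outputs are padded with zeros. By Gaussian elimination, this allows every linear map

$$(a,u)\mapsto(a+Mu,\ M'u).\tag{9}$$

The network is *simple* if every node has exactly $L$ registers and every link is $(v,f,w,\mathrm{id})$ with $f$ a single gate.

**Lemma 11.** *A network of width $L$ has a simple $(K,O(L^2))$-refinement of width $L$, valid for every $K$, whose size is larger by a factor $O(L^2)$.*

**Proof.** Pad each label to $L$ registers. For each padding register, add a loop whose gate sets it to zero. Replace each link by two paths, one gate per edge, ending at a common new node. Keep the pins. Solutions clearly extend.

Consider a state of the new network with defect $\Delta$. Each loop bounds by $\Delta$ the absolute mass outside the image of its gate. Restricting an old node to labels with zero padding thus changes its measure by at most $L\Delta$. Along a path, the errors add up to at most $6L^2\Delta$. This gives R2. ∎

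Now let $\mathcal N$ be simple, with label space $\Omega$. Take families satisfying G1, G2 and one more condition.

- **G3.** For any two registers, there is a subfamily on whose members both registers vanish and whose quotient maps on $\Omega$ are $(6K,\zeta)$-lossless.

If a gate $f$ reads only these registers, then $f(\omega)-\omega$ is constant on the cosets of each member $U$ of the subfamily. So $f$ induces a map $f_U$ on $\Omega/U$.

The *split network* has nodes $(v,U)$ with label space $\Omega/U$, pinned when $v$ is pinned. It has two kinds of links.

1. For $U,U'$ in different families, $(v,U)$ and $(v,U')$ are linked through their quotient maps to $\Omega/(U+U')$.
2. Each link $(v,f,w,\mathrm{id})$ gives the links $((v,U),f_U,(w,U),\mathrm{id})$, for $U$ in the subfamily provided by G3.

**Lemma 12.** *The split network is a $(K,O(r))$-refinement of $\mathcal N$.*

**Proof.** The quotients of a solution form a solution. Given a $K$-sparse state with defect $\Delta$, apply Lemma 10 at each $v$. This gives $2K$-sparse measures $\mu_v$ whose quotients are within $1400r\Delta$ of the given measures, which proves the norm bound in R2.

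For an old link, the measure $f_*\mu_v-\mu_w$ is $4K$-sparse. Its image in each quotient of the relevant subfamily has norm at most $(1+2800r)\Delta$. By Lemma 8(ii), its own norm is at most twice that. The same argument applies to $\mu_v-c\mathbf 1_0$ at a pinned node. ∎

### 4.4 Two reductions of the width

The first reduction shrinks the width by a power, which keeps the whole construction polynomial. The second stores its hashes in the accumulator, which makes the final label space only slightly larger than $K$.

**Lemma 13.** *Let $\mathcal N$ be simple of width $L$.*

*(a) Suppose $L=r^6$, $r,h\ge2$, $3000r^4h\le p$ and $12K\le h^r$. Then $\mathcal N$ has a $(K,O(r))$-refinement of width $r^4(r+2)$, larger by a factor $(rh)^{O(1)}$.*

*(b) Suppose $L\ge3$, $h=\lfloor p/(3000k(k+L))\rfloor\ge2$ and $12K\le h^k$. Then $\mathcal N$ has a $(K,O(1))$-refinement of width $L-\lfloor L/3\rfloor$, larger by a factor $O(p^2)$.*

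*Both constructions are explicit and do not depend on $K$.*

**Proof.** In each case we verify G1–G3 and apply Lemma 12.

(a) Let $V$ be the space of polynomials over $\mathbb F$ of degree less than $D=r^2$. Identify the registers with the monomial coordinates of $V\otimes V\otimes V$. Choose $S\subseteq\mathbb F$ of size $3000r^4h$. For $s\in S$, let $I_s\subset V$ consist of the multiples of $(Z-s)^r$. For $0\le i,j<D$, let $I_{s,i,j}$ consist of the elements of $I_s$ whose coefficients of $Z^i$ and $Z^j$ vanish. Use the following subspaces, with zero accumulator:

$$A_s=I_s\otimes V\otimes V,\qquad B_s=V\otimes I_s\otimes V,\qquad C_{s,i,j}=V\otimes V\otimes I_{s,i,j}.$$

In G1, the quotient by $W$ changes only the other two tensor factors, which we regard as a coefficient space. Lemma 9 applies, with $2rhD/|S|=1/(1500r)$. For fixed $i,j$, replacing $I_s$ by $I_{s,i,j}$ only subdivides the fibres. This proves G1. It also proves G3, on taking $i,j$ to be the third indices of the two registers.

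For distinct $s_1,\dots,s_r$, the Chinese remainder theorem gives $V\cong\prod_lV/I_{s_l}$. Tensor this isomorphism with the other factors, or with their quotients. It follows that cosets of the $A_{s_l}$ with a common accumulator have a common point, and that

$$\bigcap_l(A_{s_l}+U)=U\qquad\text{for }U\in\mathcal B\cup\mathcal C .$$

If these cosets all meet one coset of $C$, the case $U=C$ places their common point in it. The case $U=B$ gives the rest of G2.

Each quotient has at most $D^2(r+2)$ registers, and links of the first kind have the form (9). As coordinates on $V/I_{s,i,j}$, take the coefficients of $Z^i$ and $Z^j$, completed by functionals that vanish on $Z^i$ and $Z^j$. In these coordinates each $f_U$ is a single gate.

(b) Divide the registers into groups $u^1,u^2,u^3$, each of size at least $\lfloor L/3\rfloor$. Regard $a$ and each $u^i$ as polynomials in $Z$. Since $\deg a<k$,

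$$(a+Z^ku^i)\bmod(Z-s)^k=a+M_su^i$$

for a linear map $M_s$. For $s\in\mathbb F$, let $A_s$ be the kernel of the surjection

$$(a,u^1,u^2,u^3)\mapsto(a+M_su^1,\ u^2,\ u^3).$$

Define $B_s$ and $C_s$ in the same way, using $u^2$ and $u^3$.

We check the conditions with $r=1$. Taking a quotient by members of the other families absorbs their groups into the accumulator. In these coordinates, the further quotient by $A_s$ is again $(a,u^1)\mapsto a+M_su^1$, with any remaining groups unchanged. Lemma 9, with multiplicity $k$, $D=k+L$ and $S=\mathbb F$, gives G1 for $\mathcal A$. The other two families are symmetric.

The first part of G2 is trivial for $r=1$. The second holds because $A+B+C$ is a direct sum. Any two registers miss one of the three groups, and the corresponding family gives G3. Finally, links of the first kind have the form (9), and each $f_U$ is a gate. ∎

### 4.5 Proof of Theorem 3

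Fix a large constant $k$, depending on $\epsilon$. Let $d$ be an upper bound on the numbers of variables and clauses of $\varphi$, taken large in terms of $k$. Choose a prime $p\in[d^2,2d^2]$. Implied constants below are absolute.

*The initial network.* There is a node $v$ with one register per variable and one extra register $u_0$. There is also a pinned node with no registers, linked to $v$ by $\pi(a,u)=a$.

The node $v$ carries loops $(v,f,v,\mathrm{id})$. One loop sets $u_0=0$ and replaces every other nonzero register by $1$. For each clause, another loop overwrites $u_0$ with $0$ if the clause holds and with $1$ otherwise, reading nonzero values as true. A clause needs at most four gates, so the network has width $d+1$. It has a solution if $\varphi$ is satisfiable.

The images of the loop maps intersect in the set $\Omega^*$ of labels with arbitrary accumulator, $u_0=0$, and a satisfying Boolean assignment in the other registers. Let a state have defect $\Delta=\partial_c\boldsymbol\mu$, and let $\mu^*$ be the restriction of $\mu_v$ to $\Omega^*$. Then

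$$\|\mu_v-\mu^*\|\le(d+1)\Delta,\qquad\|\pi_*\mu^*-c\mathbf 1_0\|\le(d+3)\Delta .$$

If $\varphi$ has at most one satisfying assignment, $\pi$ is injective on $\Omega^*$, and so

$$\|\boldsymbol\mu\|\le|c|+(2d+4)\,\partial_c\boldsymbol\mu.\tag{10}$$

If it has none, then $\mu^*=0$, and also

$$|c|\le(d+3)\,\partial_c\boldsymbol\mu.\tag{11}$$

*First stage.* Put $r_0=\lceil(d+1)^{1/6}\rceil$ and $r_{i+1}=\lfloor r_i^{9/10}\rfloor$. While $r_i\ge2k$, apply Lemma 11 at width $r_i^6$, and then Lemma 13(a) with $h_i=\lceil p^{k/r_i}\rceil$.

These steps are admissible for every $K\le p^k/12$. Indeed $2\le h_i\le2\sqrt p$ and $r_i^4=O(d^{2/3})$, so $3000r_i^4h_i\le p$. Since $k$ is large, we also have $r_i^4(r_i+2)\le r_{i+1}^6$ and $r_{i+1}\le r_i/2$.

There are $O(\log\log p)$ rounds, and over these rounds

$$\prod_ir_i\le r_0^{10},\qquad\sum_i\frac k{r_i}\le1 .$$

So the size, and the product of the constants $\Gamma$, are both $p^{O(1)}$. The resulting width is at most $(2k)^6$.

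*Second stage.* Alternate Lemma 11 and Lemma 13(b) until the width is $2$, and finish with Lemma 11. This takes $O(\log k)$ rounds. For large $p$, all steps of both stages are valid for every $K\le p^{k-1/2}$. The final network is simple and has size $p^{O(\log k)}$.

*Decoding.* Take a $p^{k-1}$-sparse state $\boldsymbol\mu'$ of the final network, and apply R2 backwards through all the steps. The sparsity doubles at each step, for a total factor $(k\log p)^{O(1)}\le\sqrt p$. So it stays in the admissible range. We obtain a state $\boldsymbol\mu$ of the initial network with

$$\partial_c\boldsymbol\mu\le p^{O(\log k)}\partial_c\boldsymbol\mu',\qquad\|\boldsymbol\mu'\|\le\|\boldsymbol\mu\|+p^{O(\log k)}\partial_c\boldsymbol\mu'.\tag{12}$$

*The linear system.* Let $z$ list all entries of a state $\boldsymbol\mu'$ of the final network. Let $Fz=b$ consist of the equations $f_*\mu'_v-\mu'_w=0$ for the links and $\mu'_v=\mathbf 1_0$ for the pinned nodes. The entries of $F$ are $0$ or $\pm1$, and $\partial_c\boldsymbol\mu'\le\|Fz-cb\|_1$.

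Each node has $p^{k+2}$ labels. So there is a number $\Lambda=p^{O(\log k)}$ with the following properties.

- We have $p^k\le m\le\Lambda p^k$ and $q\le\Lambda m$.
- Each row and column of $[F\ \ b]$ has at most $\Lambda$ nonzero entries.
- If $\varphi$ is satisfiable, R1 gives a binary solution with one nonzero entry per node, hence at most $\Lambda$ in all.
- By (10)–(12), the inequalities in (ii) and (iii) hold under their respective hypotheses, with constant $\Lambda$, for all $p^{k-1}$-sparse $z$.

For $k$ large in terms of $\epsilon$, we have $\Lambda\le m^\epsilon$ and $m^{1-\epsilon}\le p^{k-1}$. Intermediate networks are stored as lists of gates, and only the final label space is enumerated. The construction therefore takes time $p^{O(k)}$, which is polynomial for fixed $\epsilon$. ∎

## 5 Conclusion

Richness makes a constant fraction of outliers correctable in principle. For worst-case regressors with $\kappa$ a power of $n$, and unless NP = RP, polynomial time corrects only a fraction $1/\min(\kappa,n)$, up to factors $n^\epsilon$. The level $\alpha$, which does not limit the outlier tolerance of the MCE, thus governs that of efficient estimators.

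Our results do not cover the boundary $\beta=\min(\sigma,1)$, bounded condition numbers, or regressors with a prescribed random or finite-impulse-response structure.

## References

1. D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.
2. D. Aharonov, O. Regev. Lattice problems in NP ∩ coNP. *J. ACM* 52, 2005.
3. E. Amaldi, V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.* 209, 1998.
4. S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54, 1997.
5. L. Bako. Robustness analysis of a maximum correntropy framework for linear regression. *Automatica* 87, 2018.
6. E. Ben-Sasson, M. Sudan. Robust locally testable codes and products of codes. *Random Struct. Algorithms* 28, 2006.
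7. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
8. R. Berinde, P. Indyk, M. Ružić. Practical near-optimal sparse recovery in the L1 norm. *Allerton*, 2008.
9. V. Bhattiprolu, V. Guruswami, E. Lee, X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. *FOCS*, 2025.
10. E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory* 51, 2005.
11. I. Dinur, G. Kindler, R. Raz, S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica* 23, 2003.
12. M. Fischler, R. Bolles. Random sample consensus. *Commun. ACM* 24, 1981.
13. V. Guruswami, P. Raghavendra. Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers. *ACM Trans. Comput. Theory* 1, 2009.
14. V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56, 2009.
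15. M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.
16. I. Kalev, A. Ta-Shma. Unbalanced expanders from multiplicity codes. *RANDOM*, 2022.
17. B. Kashin, V. Temlyakov. A remark on compressed sensing. *Math. Notes* 82, 2007.
18. S. Kudria, J. Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497, 2026.
19. W. Liu, P. Pokharel, J. Príncipe. Correntropy: properties and applications in non-Gaussian signal processing. *IEEE Trans. Signal Process.* 55, 2007.
20. R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.
21. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015, Theorem 5.1.1.
22. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.
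23. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018, Section 8.3.
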